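# Fundamental Limits of Covert Packet Insertion under a Forwarding Deadline

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alice can add on the order of $\sqrt N$ packets to a renewal stream of $N$ packets without alerting a warden who inspects packet timings. Outside the Poisson case, the known schemes hold legitimate packets for a time of order $\sqrt N$. We ask how many packets she can add if she acts causally and must forward every legitimate packet, in order, within time $d$. We assume that the warden measures time exactly, and that inter-packet delays have finite variance and a positive, continuous, eventually nonincreasing density. For $d=0$, the optimal number is $N^{1/3+o(1)}$ for lognormal traffic and $N^{1/4+o(1)}$ for inverse Gaussian traffic. For densities of order $x^{k-1}$ near zero whose hazard rate is bounded below in the tail, such as gamma densities, we find the exact order for every $d\in[0,1]$. At $d=0$ it is $\sqrt N$ for $k<2$, $\sqrt{N\log\log N/\log N}$ for $k=2$, and $N^{(k-1)/(3k-4)}$ for $k>2$. For $k\ge2$, the square root law holds if and only if $d=\Omega(N^{-1/(2k-2)})$. The converses cover all causal strategies, and the constructions need no secret key.

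## I. Introduction

Encryption hides what a user says, but it reveals that the user is speaking. Covert communication aims to hide this as well. Its basic result is a square root law: on the order of $\sqrt n$ bits, and no more, can be sent undetectably in $n$ uses of a Gaussian channel [1].

Soltani, Goeckel, Towsley, and Houmansadr [2]–[4] established such a law for packet streams. Jack sends packets to Steve. Alice, who sits on the link, adds packets for Bob, who removes them further downstream. Warden Willie sees only packet timings. If Jack's stream is Poisson, Alice superposes a sparse Poisson stream and delays nothing. If it is a sufficiently regular renewal process, she can still insert $\Theta(\sqrt N)$ packets among $N$, but the schemes of [3], [4] first slow the stream to build a backlog. Jack's packets are then delayed by $\Theta(\sqrt N)$ [4, Sec. V-B].

Related limits are known for queues. Jiang, Nain, and Towsley [5] study covert job insertion at a server. For exponential service times and a policy that inserts at the ends of busy periods, they find a transition from $\sqrt n$ through $\sqrt{n/\log n}$ to smaller powers of $n$. This is the closest precedent we know for the behavior found here, although its matching converse concerns that one policy. Sahithi, Yardi, and Ravi [6] obtain square root laws for Poisson job insertion observed through busy periods. Marano, Matta, He, and Tong [7] impose a maximum delay on renewal traffic, but they match packets between two independent streams and allow packets to go unmatched.

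In this paper we ask how many packets Alice can insert when she may hold each of Jack's packets for at most $d$ time units. Her difficulty is that she cannot foresee Jack's next packet. If it arrives just after hers, the two form an inter-packet delay (IPD) that may be far shorter than any that Jack would produce. She can reduce this risk by transmitting soon after one of Jack's packets, but then she creates a short IPD herself. The balance between these effects gives the following orders.

| IPD distribution | Covert packets when $d=0$ | Smallest deadline that gives $\sqrt N$ |
|---|---|---|
| Gamma with shape $k<2$ | $\sqrt N$ | $0$ |
| Erlang-2, Rayleigh | $\sqrt{N\log\log N/\log N}$ | $N^{-1/2}$ |
| Gamma or Weibull with shape $k>2$ | $N^{(k-1)/(3k-4)}$ | $N^{-1/(2k-2)}$ |
| Lognormal | $N^{1/3+o(1)}$ | not determined here |
| Inverse Gaussian | $N^{1/4+o(1)}$ | not determined here |

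Thus the square root law fails for common traffic models if no delay is allowed. For the first three rows, a vanishing delay suffices where [3], [4] use a growing one, and we find the order of the throughput at every intermediate deadline.

Our analysis borrows three tools. We use the Hellinger distance, as in [5]. Our Hellinger estimates and threshold statistics are of the kind used in sparse mixture detection [8], [9]. Our delay scheme uses successive conditional quantile maps [10].

Section II gives the model. Section III presents a construction and a detector that serve throughout. Sections IV and V treat insertion without and with delay. Sections VI–VIII contain discussion, open problems, and conclusions.

## II. System Model and Definitions

### A. System Model

Jack sends packets at times $0=S_0<S_1<\cdots$. The IPDs $X_j=S_j-S_{j-1}$ are independent and identically distributed (i.i.d.) with density $p$, distribution function $F$, survival function $\bar F=1-F$, and hazard rate $h=p/\bar F$. Packets are points in time, and propagation delays are ignored.

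Throughout, $p$ is continuous and positive on $(0,\infty)$, is nonincreasing for large arguments, and has finite variance. Hence, for a constant $C$,
$$p(x+y)\le Cp(y)\qquad(x\ge0,\ y\ge1).\tag{1}$$

In a *scheme with deadline $d\in[0,1]$*, Alice sees Jack's packets as they arrive and may use independent private randomness. She emits packets at times $0=t_0\le t_1\le\cdots$, which are stopping times for this information. At each such time she sends either her own packet or one of Jack's. Jack's packet $0$ leaves at $t_0$, his packets leave in order, and his packet $j$ leaves during $[S_j,S_j+d]$. Bob removes Alice's packets and must also pass packet $j$ to Steve by time $S_j+d$.

We write $Y_i=t_i-t_{i-1}$, and let $K$ be the number of Alice's own packets among outputs $1,\dots,N$. As in [4], Willie is either between Alice and Bob (Setting 1) or between Bob and Steve (Setting 2). He observes the exact values of the first $N$ IPDs at his location.

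The *age* at time $t$ is $t-\max\{S_j:S_j\le t\}$. Suppose the age at a stopping time is $s$. By the strong Markov property of the age process, the time until Jack's next packet has, given Alice's information, the distribution function
$$R_s(v)=\frac{F(s+v)-F(s)}{\bar F(s)}=1-\exp\Big(-\int_s^{s+v}h\Big).\tag{2}$$

Each theorem uses one of two further assumptions.

*Assumption 1 (Log-concave onset).* The density $p$ is nondecreasing and log-concave on some interval $(0,x_1]$. We choose the unit of time so that $x_1=2$.

*Assumption 2 (Power-law onset).* For some $k>0$, $p(x)\asymp x^{k-1}$ on $(0,1]$, and $\inf_{x\ge1}h(x)>0$.

Assumption 2 covers all gamma laws and all Weibull laws of shape at least one, with $k$ equal to the shape. When $k\ge2$, it gives $p(x)\asymp x^{k-1}$ and $F(x)\asymp x^k$ on $(0,2]$. With (1) and (2), it also gives
$$\begin{aligned}h(s)&\ge c\min(s,1)^{k-1},\\ R_s(v)&\ge c\min(s,1)^{k-1}v&&(0\le v\le1),\\ p(x+y)&\le Cp(y)&&(0\le x\le y).\end{aligned}\tag{3}$$

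### B. Definitions

Under $H_0$, Alice and Bob leave the stream alone. Under $H_1$, they run their scheme, which Willie knows. His false alarm and missed detection probabilities are $\mathbb P_{FA}$ and $\mathbb P_{MD}$. Fix $\epsilon\in(0,1/2)$.

**Definition 1** (Covertness). A scheme is *covert* if $\mathbb P_{FA}+\mathbb P_{MD}\ge1-\epsilon$ for every detector in either setting. Equivalently, the two laws of Willie's observation are within total variation distance $\epsilon$.

**Definition 2** (Throughput). $M(N,d)$ is the largest integer $m$ such that some covert scheme with deadline $d$ has $\mathbb P(K\ge m)\ge1-\epsilon$.

We take $N$ sufficiently large. Positive constants $c,C$ depend only on $p$ and $\epsilon$ and may change between lines. The symbol $\asymp$ denotes equality up to such constants, and $\theta$ denotes a sufficiently small such constant.

Let $H^2(q,q')=\int(\sqrt q-\sqrt{q'})^2$. We use two standard facts.

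**(H1)** Divide the output IPDs into consecutive pairs. Suppose each pair, given the earlier pairs, has a density $q$ with $H^2(q,p\otimes p)\le\gamma$. Then the law of $(Y_1,\dots,Y_N)$ is within total variation distance $\sqrt{N\gamma}$ of $p^{\otimes N}$. Indeed, integrating out one pair at a time bounds the affinity $1-H^2/2$ below by $(1-\gamma/2)^N$, and total variation is at most $H$.

**(H2)** If $(1-\pi)q_0\le q\le q_0+w$, with $0\le\pi\le1$ and $w\ge0$, then
$$(\sqrt q-\sqrt{q_0})^2\le\pi^2q_0+\min\{w,w^2/q_0\}.$$

## III. A Construction and a Detector

Let $a\ge0$ be a function supported on $(0,1]$, with $\rho=\int a\le1/2$ and $A(x)=\int_0^xa$. Define
$$\mathcal E(a)=\iint\min\left\{a(x)p(x+y),\ \frac{a(x)^2p(x+y)^2}{p(x)p(y)}\right\}dx\,dy .$$

**Lemma 1.** If $N(\rho^2+\mathcal E(a))\le\epsilon^2$, then $M(N,0)\ge\lfloor cN\rho\rfloor$.

**Proof.**

***Construction:*** Alice forwards Jack's packets immediately and works in blocks, each starting at one of Jack's packets. At the start of a block she sets a timer. It expires at time $x$ with density $a(x)$, and with probability $1-\rho$ it never expires.

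If the timer expires before Jack's next packet, she inserts a packet at that moment, and the block ends at Jack's next packet. Otherwise she cancels the timer, and the block ends at Jack's second packet. Every block therefore has two output IPDs. The blocks are i.i.d., and the two IPDs have density
$$q(x,y)=(1-A(x))p(x)p(y)+a(x)p(x+y).\tag{4}$$

***Analysis:*** (*Covertness*) In Setting 1, (H2) gives $H^2(q,p\otimes p)\le\rho^2+\mathcal E(a)$, and (H1) applies. In Setting 2, Willie sees Jack's original stream.

(*Number of Covert Packets*) Each of the first $\lfloor N/2\rfloor$ blocks independently contains an insertion with probability $\int a\bar F\ge\bar F(1)\rho$. Chebyshev's inequality proves the claim when $N\rho$ exceeds a constant. Otherwise the claim is trivial for small $c$. ∎

The detector assigns each packet a score based on the two IPDs adjacent to it. Define $s_N$ by $\bar F(s_N)=N^{-2}$. Call a bounded function $f:[0,\infty)^2\to[0,\infty)$ *admissible* if it is nonincreasing in each argument and

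- $\int f(s,v+d)\,dR_s(v)\ge1$ for $d<s\le s_N$;
- $f(x,y)\ge1$ whenever $\min(x,y)\le d$.

For independent $X,X'$ with density $p$, write $\mathbb Ef=\mathbb Ef(X,X')$ and $\mathbb Ef^2=\mathbb Ef(X,X')^2$, and set
$$B(f)=\|f\|_\infty+\sqrt{N\,\mathbb Ef^2}+N\,\mathbb E\big[f(X,X')-f(X+d,X'+d)\big].$$
Note that $B(f_1+f_2)\le B(f_1)+B(f_2)$.

**Lemma 2.** Let $f$ be admissible and $0<\eta<1$. In Setting 1 there is a detector with $\mathbb P_{FA}\le\eta$ such that, for every scheme with deadline $d$,
$$\mathbb P\big(\text{Willie decides }H_0,\ K>C_\eta B(f)\big)\le2\eta+1/N,$$
where $C_\eta$ depends only on $p$ and $\eta$. Consequently $M(N,d)\le CB(f)$. In particular, $f\equiv1$ gives $M(N,d)\le C\sqrt N$.

**Proof.** First suppose $\mathbb Ef>1/4$, so that $B(f)\ge\sqrt N/4$. Willie tests the mean IPD, as in [4]. Let $\mu$ and $\sigma^2$ be the mean and variance of $p$. He decides $H_1$ if $t_N<N\mu-\sigma\sqrt{N/\eta}$, so $\mathbb P_{FA}\le\eta$. If $K\ge m$, then $t_N\le S_{N-m+1}+d$. With probability at least $1-\eta$, this is at most $(N-m+1)\mu+\sigma\sqrt{N/\eta}+1$. That is below the threshold when $m$ is a large enough multiple of $\sqrt N$.

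Now suppose $\mathbb Ef\le1/4$. Willie computes $W=\sum_{i=1}^{N-1}Z_i$, where $Z_i=f(Y_i,Y_{i+1})$. He decides $H_1$ if
$$W>N\,\mathbb Ef+\sqrt{3N\,\mathbb Ef^2/\eta}.$$
Under $H_0$, nonadjacent terms are independent. Hence $\operatorname{Var}W\le3N\,\mathbb Ef^2$ and $\mathbb P_{FA}\le\eta$.

Under $H_1$, let $K'\ge K-1$ of the outputs $1,\dots,N-1$ be Alice's. The others are Jack's packets $1,\dots,N-1-K'$. We bound the two contributions to $W$ separately.

(*Jack's packets*) If output $i$ is Jack's packet $j$, the deadline forces $Y_i\le X_j+d$ and $Y_{i+1}\le X_{j+1}+d$. Thus $Z_i\ge\xi_j:=f(X_j+d,X_{j+1}+d)$. Apply Kolmogorov's maximal inequality to the odd and the even $\xi_j$ separately. With probability at least $1-\eta$, Jack's packets contribute at least
$$(N-1-K')\,\mathbb E\xi_1-2\sqrt{N\,\mathbb Ef^2/\eta}.\tag{5}$$

(*Alice's packets*) Suppose output $i$ is Alice's and is sent at age $s$.

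If $s\le d$, Jack's most recent packet leaves within $d$ of $t_i$. Then $\min(Y_i,Y_{i+1})\le d$, so $Z_i\ge1$.

If $s>d$, that packet has already left, so $Y_i\le s\le\max_{j\le N}X_j$. Also $Y_{i+1}\le V+d$, where $V$ is the time until Jack's next packet and has conditional law $R_s$.

Let $I_i$ indicate that output $i$ is Alice's and has age at most $s_N$. Let $\mathcal G_i$ be Alice's information at $t_i$. Admissibility gives $\mathbb E[Z_i\mid\mathcal G_i]\ge1$ on $\{I_i=1\}$. Put $b=1/\|f\|_\infty$. Since $e^{-z}\le1-z/2$ on $[0,1]$,
$$\mathbb E\big[e^{bI_i(1/2-Z_i)}\mid\mathcal G_i\big]\le1 .$$
Each factor $e^{bI_i(1/2-Z_i)}$ is $\mathcal G_{i+1}$-measurable, so their product has mean at most one. Moreover, $\max_{j\le N}X_j\le s_N$ with probability at least $1-1/N$, and then $\sum_iI_i=K'$. By Markov's inequality, with probability at least $1-\eta-1/N$, Alice's packets contribute at least
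$$K'/2-\|f\|_\infty\log(1/\eta).\tag{6}$$

Add (5) and (6) and use $\mathbb E\xi_1\le1/4$. If both bounds hold and Willie decides $H_0$, then
$$\frac{K'-1}{4}\le N(\mathbb Ef-\mathbb E\xi_1)+4\sqrt{N\,\mathbb Ef^2/\eta}+\|f\|_\infty\log(1/\eta).$$
Since $\|f\|_\infty\ge1$, this gives $K\le C_\eta B(f)$.

Finally, a scheme with $\mathbb P(K>C_\eta B(f))\ge1-\epsilon$ has $\mathbb P_{FA}+\mathbb P_{MD}\le3\eta+1/N+\epsilon$. For $\eta=(1-2\epsilon)/4$ and large $N$, this is less than $1-\epsilon$. ∎

## IV. Insertion without Delay (Assumption 1)

Define
$$\Psi_N=\sup_{0<u\le1}\ \inf_{0<v\le1}\ \frac{1+\sqrt{NF(u)F(v)}}{F(u+v)-F(u)}.\tag{7}$$
This can be read as a game. Alice chooses the age $u$ at which she inserts. Willie chooses $v$ and counts how often an IPD of at most $u$ is followed by one of at most $v$. The numerator is the number of extra occurrences that can go unnoticed. The denominator is, up to a constant, the chance that an insertion produces one.

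Let $h_N=\min\{1,\inf_{1\le s\le s_N+1}h(s)\}$.

**Theorem 1.** Under Assumption 1,
$$\left\lfloor\frac{c\,\Psi_N}{\sqrt{\log N}}\right\rfloor\le M(N,0)\le C\,\Psi_N\left(\log N+\frac1{h_N}\right).$$

**Proof.** (*Achievability*)

***Construction:*** Choose $u$ for which the infimum in (7) is at least $\Psi_N/2$. With $n=NF(u)$ and $Q(v)=F(u+v)-F(u)$, this means
$$Q(v)\le2\big(1+\sqrt{nF(v)}\big)/\Psi_N\qquad(0<v\le1).\tag{8}$$
Since $Q(1)\ge F(1)$, we have $\Psi_N\le C(1+\sqrt n)$. Put $m=\theta\Psi_N/\sqrt{\log N}$ and $\rho=m/N$. Alice uses Lemma 1 with $a(x)=\rho\,p(x)/F(u)$ on $(0,u]$.

***Analysis:*** Let $L(y)=p(u+y)/p(y)$. For $x\le u$ and $y\le1$ we have $p(x+y)\le p(u+y)$. Using (1) for $y>1$, we obtain
$$N\mathcal E(a)\le\int_0^1\min\{mL,\ m^2L^2/n\}\,dF+C\min\{m,\ m^2/n\}.$$
The last term and $N\rho^2$ are both at most $C\theta$, because $m\le C\theta(1+\sqrt n)$.

Split the integral according to whether $nF(y)\le1$. Since $Q(v)=\int_0^vL\,dF$, (8) bounds the part with $nF(y)\le1$ by $4m/\Psi_N\le4\theta$. Log-concavity makes $L$ nonincreasing on $(0,1]$. On the other part, therefore,
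$$L(y)\le\frac{Q(y)}{F(y)}\le\frac4{\Psi_N}\sqrt{\frac n{F(y)}},$$
and this part is at most $16(m/\Psi_N)^2\int_{1/N}^1dt/t=16\theta^2$. Hence $N(\rho^2+\mathcal E(a))\le C\theta\le\epsilon^2$, and Lemma 1 applies.

(*Converse*) Let $J=\lceil\log_2N\rceil$, and define $u_j$ by $F(u_j)=2^{-j}F(1)$ for $0\le j\le J$. Choose $v_j\in(0,1]$ so that the ratio in (7) at $(u_j,v_j)$ is at most $2\Psi_N$. Put $Q_j=F(u_j+v_j)-F(u_j)$ and
$$f(x,y)=\mathbf 1\{x\le u_J\}+\sum_{j=1}^J\frac{\mathbf 1\{x\le u_{j-1},\ y\le v_j\}}{Q_j}+\frac{2\cdot\mathbf 1\{y\le v_0\}}{h_Nv_0}.$$

We check that $f$ is admissible for $d=0$. It is at least one on both axes. The first term covers $s\le u_J$. If $u_j<s\le u_{j-1}$, then $R_s(v_j)\ge Q_j$, because $p$ is nondecreasing on $(0,2]$. If $1<s\le s_N$, then $R_s(v_0)\ge h_Nv_0/2$ by (2).

The first term of $f$ has $B\le2\le2\Psi_N$. Each term of the sum has $B\le3\Psi_N$. The last term has $B\le C\Psi_N/h_N$, since $Q_0\le p(2)v_0$. Lemma 2 completes the proof. ∎

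**Corollary 1.** For lognormal IPDs, $M(N,0)=N^{1/3+o(1)}$. For inverse Gaussian IPDs, $M(N,0)=N^{1/4+o(1)}$. Both statements hold for all fixed values of the parameters.

The proof is in Appendix A.

## V. Insertion with a Deadline (Assumption 2)

A delay of $d$ can lengthen a very short IPD only to about $d$, where it may still be conspicuous. However, Alice can make room for it by also lengthening Jack's own IPDs of about that size, and then those slightly longer. The next lemma implements this with quantile maps, while keeping the accumulated delay in $[0,d]$.

**Lemma 3.** Let Assumption 2 hold with $k\ge2$. There is $\theta_0>0$, depending only on $p$ and $\epsilon$, with the following property. Let $0<d\le1$, and suppose that either

- **(I)** $0<\rho\le\theta_0d^{k-1}$ and $\gamma=\rho^2$; or
- **(II)** $k>2$, $d\le u\le1$, $0<\rho\le\theta_0du^{k-1}$, and $\gamma=\rho^2+(\rho u^{k-2})^{k/(k-1)}$.

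If $N\gamma\le\theta_0$, then $M(N,d)\ge\lfloor cN\rho\rfloor$.

**Proof.** In case (I) put $u=1$ and $v=0$. In case (II) put $v=u$. In both cases $d\le u$ and $\rho\le\theta_0du^{k-1}$.

***Construction:*** Alice forms an undelayed stream in blocks of two IPDs, as in Lemma 1, and then changes these IPDs by delaying packets. If she replaces an IPD $x$ by $x'$, the current delay $D$ changes by $x'-x$. Initially $D=0$. A block is *active* if $|D-d/2|\le d/4$ at its start, and *corrective* otherwise.

In an active block she uses the timer density $a=(2\rho/u)\mathbf 1_{[u/2,u]}$, so the undelayed pair $(x,y)$ has density (4). The first IPD has survival function $(1-A)\bar F$. Given $x$, the second has survival function
$$\bar G_x(y)=(1-\pi)\bar F(y)+\pi\frac{\bar F(x+y)}{\bar F(x)}=\bar F(y)\big(1-\pi r(y)\big),$$
where
$$\pi=\frac{a(x)\bar F(x)}{(1-A(x))p(x)+a(x)\bar F(x)},\qquad r(y)=\frac{R_x(y)-F(y)}{\bar F(y)}=\frac{R_y(x)-F(x)}{\bar F(x)}.\tag{9}$$
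Here $\pi=0$ unless $x\in[u/2,u]$, and
$$\pi\le C\rho u^{-k}\le C\theta_0d/u,\qquad\mathbb E\pi\le\rho.\tag{10}$$
Alice outputs $(\phi(x),\psi_x(y))$, where $\psi_x(y)=y$ for $y\le v$ and
$$\bar F(\phi(x))=(1-A(x))\bar F(x),\qquad\frac{\bar F(\psi_x(y))}{\bar F(v)}=\frac{\bar G_x(y)}{\bar G_x(v)}\quad(y>v).$$
Both maps are increasing bijections of $(0,\infty)$. Appendix B shows that, for small $\theta_0$ and a constant $C_1\ge1$,
$$\begin{gathered}|\phi(x)-x|\le d/8,\qquad|\psi_x(y)-y|\le d/8,\\ \mathbb E|\phi(x)-x|+\mathbb E|\psi_x(y)-y|\le C_1\rho.\end{gathered}\tag{11}$$

In a corrective block she inserts nothing and leaves the second IPD unchanged. To the first IPD she applies the increasing map that carries $p$ to
$$p_\pm=p\pm\rho\big(\mathbf 1_{(2,3]}-\mathbf 1_{(1,2]}\big),$$
using $+$ if $D<d/2$ and $-$ otherwise. Since $p$ is bounded below on $[1,3]$, this changes the IPD by at most $C\rho\le d/4$. The change is always in the chosen direction and has mean $\pm\rho$.

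Thus $D$ remains in $[0,d]$ at every packet. The delay of each packet is known when that packet appears in the undelayed stream, and all output IPDs are positive. The scheme is therefore causal, preserves order, and meets the deadline.

***Analysis:*** (*Covertness, Setting 1*) The maps are invertible, so past output IPDs determine $D$ and the type of the next block. A corrective block has $H^2\le C\rho^2$.

In an active block, the first output IPD has density exactly $p$ and determines $x$. Given $x$, the second has density
$$(1-\pi)p(y)+\pi\frac{p(x+y)}{\bar F(x)}\ \text{ on }(0,v],\qquad\big(1-\pi r(v)\big)p(y)\ \text{ on }(v,\infty).$$
In case (I) this is exactly $p$, since $r(0)=0$.

In case (II) it differs from $p$ only if $x\in[u/2,u]$, which has probability at most $F(u)+\rho\le Cu^k$. For such $x$, (9) gives $|r(u)|\le Cu^k$. Also $\pi p(x+y)/\bar F(x)\le C\rho/u$ for $y\le u$. For $k>2$ and $w>0$,
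$$\int_0^\infty\min\{w,w^2y^{1-k}\}\,dy\le Cw^{k/(k-1)}.\tag{12}$$
By (H2), (10), and (12), the block has
$$H^2\le Cu^k\big[\rho^2u^{-k}+(\rho/u)^{k/(k-1)}\big]=C\gamma.$$
By (H1), the total variation distance is at most $\sqrt{C\theta_0}\le\epsilon$.

(*Covertness, Setting 2*) Bob also computes each packet's delay $D$ from the IPDs he has received. He holds each of Jack's packets, including packet $0$, for a further $d-D$. His output is Jack's stream shifted by exactly $d$, so its IPDs are Jack's.

(*Number of Covert Packets*) Let $\Phi_j=|D-d/2|$ after block $j$, and let $I_j$ indicate an insertion in that block. Condition on the earlier blocks. In an active block, $\mathbb EI_j\ge\bar F(1)\rho$ and $\mathbb E|\Phi_j-\Phi_{j-1}|\le C_1\rho$. In a corrective block, $I_j=0$ and $\Phi$ decreases by $\rho$ on average.

Put $\beta=\bar F(1)/(2C_1)$ and $T_j=I_j-\beta(\Phi_j-\Phi_{j-1})$. For either type of block, $T_j$ has conditional mean at least $\beta\rho$ and conditional second moment at most $C\rho$. Also $K\ge\sum_{j\le N/2}T_j-1$. Chebyshev's inequality for the martingale part of this sum gives
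$$\mathbb P\Big(K\ge\tfrac12\beta\rho\lfloor N/2\rfloor-1\Big)\ge1-\frac C{N\rho}.$$
The claim follows as in Lemma 1. ∎

We can now give the order of the throughput at every deadline.

**Theorem 2.** Under Assumption 2, the following hold uniformly in $d\in[0,1]$.

1. If $k<2$, then $M(N,d)\asymp\sqrt N$.
2. If $k=2$, then
$$M(N,d)\asymp\min\left\{\sqrt N,\ \sqrt{\frac{N\log\log N}{\log N}}+Nd\right\}.$$
3. If $k>2$, then
$$M(N,d)\asymp\min\left\{\sqrt N,\ N^{\frac{k-1}{3k-4}}+\sqrt N\big(N^{\frac1{2k}}d\big)^{\frac{k-2}{2k-3}}+Nd^{k-1}\right\}.$$

In particular, for $k\ge2$, $M(N,d)=\Theta(\sqrt N)$ if and only if $d=\Omega(N^{-1/(2k-2)})$.

**Proof.** For $k>2$ and $d\le N^{-1/(2k-2)}$, define
$$u_0=N^{-\frac{k-2}{k(3k-4)}},\qquad u_1=\big(N^{\frac{k-1}k}d\big)^{-\frac1{2k-3}}.$$
Both are at least $N^{-1/(2k)}\ge d$. Direct substitution gives
$$\begin{aligned}m_0&:=N^{\frac{k-1}{3k-4}}=\sqrt{Nu_0^k}=N^{1/k}u_0^{2-k},\\ m_1&:=\sqrt N\big(N^{\frac1{2k}}d\big)^{\frac{k-2}{2k-3}}=Ndu_1^{k-1}=N^{1/k}u_1^{2-k}.\end{aligned}\tag{13}$$
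If $d=0$, we set $u_1=\infty$ and $m_1=0$.

(*Achievability*) Since $M(N,d)\ge M(N,0)$, it suffices to achieve the largest term in each formula.

*The case $k<2$.* Take $a=2\rho\mathbf 1_{[1/2,1]}$. By (1) and $\int_0^1dy/p(y)<\infty$, we have $\mathcal E(a)\le C\rho^2$. Lemma 1 applies with $\rho=\theta/\sqrt N$.

*The zero-delay terms for $k\ge2$.* By (3), $p(x+y)\le Cp(\max(x,y))$. Splitting $\mathcal E(a)$ at $y=x$ gives
$$\mathcal E(a)\le C\int_0^1\frac{a(x)^2}{p(x)}\,dx+C\int_0^1p(x)\int_0^1\min\{a(x),\ a(x)^2y^{1-k}\}\,dy\,dx.\tag{14}$$

For $k>2$, take $a=(2\rho/u_0)\mathbf 1_{[u_0/2,u_0]}$ with $\rho=\theta m_0/N$. By (12)–(14),
$$N(\rho^2+\mathcal E(a))\le CN\rho^2u_0^{-k}+CN(\rho u_0^{k-2})^{k/(k-1)}\le C\theta.$$
Lemma 1 gives $M(N,0)\ge cm_0$.

For $k=2$, Alice spreads her timer over many scales. Put $u=(\log N)^{-1/2}$ and
$$a(x)=\frac{\rho\,\mathbf 1_{[u,1]}(x)}{x\log(1/u)},\qquad\rho=\theta\sqrt{\frac{\log\log N}{N\log N}}.$$
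On $[u,1]$ we have $1/N\le a\le1$, so the inner integral in (14) equals $a^2(1+\log(1/a))\le Ca^2\log N$. Hence
$$\mathcal E(a)\le\frac{C\rho^2}{u^2\log^2(1/u)}+\frac{C\rho^2\log N}{\log(1/u)}\le\frac{C\theta^2}N,$$
and Lemma 1 applies.

*The terms involving $d>0$.* Lemma 3(I) with $\rho=\theta\min\{d^{k-1},N^{-1/2}\}$ gives
$$M(N,d)\ge\big\lfloor c\min\{Nd^{k-1},\sqrt N\}\big\rfloor.$$
This settles $d\ge N^{-1/(2k-2)}$. For smaller $d$, it remains to achieve $m_1$ when $k>2$ and $m_1>m_0$. In that case $d\le u_1<u_0\le1$ and $m_1\le\sqrt N$. Apply Lemma 3(II) with $u=u_1$ and $\rho=\theta m_1/N=\theta du_1^{k-1}$. By (13), $N\gamma\le\theta^2+\theta^{k/(k-1)}$, as required.

(*Converse*) Lemma 2 always gives $M(N,d)\le C\sqrt N$. We may therefore assume $k\ge2$ and $d\le N^{-1/(2k-2)}$. We use $f=f_1+f_2$, where $f_1=\mathbf 1\{x\le u\}$ for some $u\in[d,1]$. Then
$$B(f_1)\le1+C\sqrt{Nu^k}+CNdu^{k-1}.\tag{15}$$
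The term $f_1$ meets the admissibility conditions for $s\le u$ and for $x\le d$. The term $f_2$ must meet them for $s>u$ and for $y\le d$.

*The case $k>2$.* Let $u=\min(u_0,u_1)$, $b=N^{-1/k}u^{k-2}$, and $\hat x=\min\{\max(x,u),1\}$. Define
$$v(x)=\max\{b\hat x^{1-k},d\},\qquad f_2(x,y)=\frac{C_0\,\mathbf 1\{y\le2v(x)\}}{\hat x^{k-1}v(x)}.$$
Since $u\ge N^{-1/k}$, we have $v\le1$. The function $v$ is nonincreasing, and $\hat x^{k-1}v(x)=\max\{b,d\hat x^{k-1}\}$ is nondecreasing. Thus $f_2$ is nonincreasing in each argument.

For $s>u$, (3) and $d\le v(s)$ give
$$\int f_2(s,y+d)\,dR_s(y)\ge\frac{C_0R_s(v(s))}{\hat s^{k-1}v(s)}\ge1$$
if the constant $C_0$ is large. For $y\le d$ we have $f_2\ge C_0\ge1$. Hence $f$ is admissible.

Next, $\|f_2\|_\infty\le C_0/b$, and
$$\mathbb Ef_2\le C\,\mathbb E\big[(v(X)/\hat X)^{k-1}\big]\le Cb^{k-1}\,\mathbb E\hat X^{-k(k-1)}+Cd^{k-1}\,\mathbb E\hat X^{1-k}.$$
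Here $\mathbb E\hat X^{1-k}\le C$, and $\mathbb E\hat X^{-k(k-1)}\le Cu^{-k(k-2)}$ because $k>2$. Since $Nb^k=u^{k(k-2)}$, we obtain $N\,\mathbb Ef_2\le C(1/b+Nd^{k-1})$.

Also $\sqrt{N\,\mathbb Ef_2^2}\le\|f_2\|_\infty+N\,\mathbb Ef_2$, so $B(f_2)\le2\|f_2\|_\infty+2N\,\mathbb Ef_2$. With (15), Lemma 2 yields
$$M(N,d)\le C\Big(\sqrt{Nu^k}+Ndu^{k-1}+N^{1/k}u^{2-k}+Nd^{k-1}\Big).$$
By (13), each of the first three terms is at most $\max(m_0,m_1)$.

*The case $k=2$.* For $0<z\le1/2$, let
$$g_z(x)=\frac1{\min\{\max(x,z),1\}}=1+\int_z^1\mathbf 1\{x\le t\}\frac{dt}{t^2}.$$
From $p(x)\asymp x$ and (3),
$$\begin{gathered}\mathbb Eg_z(X)\le C,\qquad\mathbb Eg_z(X)^2\le C\log(1/z),\\ \mathbb E[g_z(X)-g_z(X+d)]\le Cd\log(1/z),\qquad\int g_z\,dR_s\ge c\min(s,1)\log(1/z).\end{gathered}\tag{16}$$
Take $u=(\log N)^{-1/2}$, $z=N^{-1/2}\ge d$, and
$$f_2(x,y)=\frac{C_0\,g_u(x)g_z(y)}{\log N}.$$
We have $g_z(y+d)\ge g_z(y)/2$. For large $C_0$, the last bound in (16) therefore gives the admissibility condition for $s>u$. For $y\le d$, we have $f_2\ge C_0\sqrt N/\log N\ge1$.

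Finally, $\|f_2\|_\infty=C_0\sqrt{N/\log N}$, and (16) gives
$$\mathbb Ef_2^2\le\frac{C\log\log N}{\log N},\qquad\mathbb E[f_2(X,X')-f_2(X+d,X'+d)]\le Cd.$$
With (15), $B(f)\le C\big(\sqrt{N\log\log N/\log N}+Nd\big)$, and Lemma 2 completes the proof. ∎

## VI. Discussion

### A. The four regimes

For Erlang-3 traffic, Theorem 2 reads
$$M(N,d)\asymp\begin{cases}N^{2/5},&0\le d\le N^{-7/15},\\ N^{5/9}d^{1/3},&N^{-7/15}\le d\le N^{-4/15},\\ Nd^2,&N^{-4/15}\le d\le N^{-1/4},\\ N^{1/2},&N^{-1/4}\le d\le1.\end{cases}$$
In the first regime Alice inserts soon after Jack's packets and uses no delay. In the second she inserts sooner still, and uses delay to hide the short IPDs that precede her packets. In the third she inserts at ordinary ages, and uses delay to hide the short IPDs that follow them. In the fourth she is limited by the mean packet rate.

### B. Poisson insertion

Independent Poisson insertion into non-Poisson traffic is proposed as future work in [4]. Without delay, it can be far from optimal.

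Let Alice's rate be $\Delta$. Choose $v$ with $F(v)=\eta/N$, where $\eta=(1-\epsilon)/2$, and let Willie decide $H_1$ if some $Y_i\le v$. Then $\mathbb P_{FA}\le\eta$ and, by memorylessness, $\mathbb P_{MD}\le e^{-N\Delta v}$. Covertness therefore forces $\mathbb EK\le N\Delta\,\mathbb EX\le C/v$.

This bound is $O(N^{1/k})$ under Assumption 2, $e^{O(\sqrt{\log N})}$ for lognormal traffic, and $O(\log N)$ for inverse Gaussian traffic. For $k>2$ and in the last two cases, timing insertions from Jack's latest packet gains a power of $N$.

### C. The role of causality

Suppose Alice were told Jack's next IPD at the start of each block. Whenever it lay in $[3,4]$, she could split it with probability $\rho$ at a uniform point of $[1,2]$. The block density would be within a factor $1\pm C\rho$ of $p\otimes p$. By (H1), she could then insert $\Theta(\sqrt N)$ packets with no delay. The failures of the square root law above are thus due to her not knowing Jack's next transmission time.

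### D. Ending the transmission

After $\lceil N/2\rceil$ blocks, Alice can keep her delay fixed at its current value, which is at most $d$. All later IPDs are then Jack's own and are independent of the earlier ones. Willie gains nothing by watching longer, and Alice need not carry the backlog of order $\sqrt N$ that remains in [4, Sec. V-E].

## VII. Future Work

We have not determined the leading constants in Theorem 2, or the tradeoff at positive deadlines for lognormal and inverse Gaussian traffic. For polynomial tails, $1/h_N$ grows as a power of $N$, so Theorem 1 does not determine the exponent. Our detectors also rely on exact timestamps. It would be useful to know how much timing noise at Willie's location restores the square root law without any delay.

## VIII. Conclusion

Under a forwarding deadline, covert throughput depends on how rarely the legitimate source produces short IPDs. With no delay, lognormal traffic obeys a cube root law and inverse Gaussian traffic a fourth root law, up to factors $N^{o(1)}$. Under Assumption 2, we found the order of the throughput for all deadlines $d\le1$. The square root law then needs no delay when $k<2$. When $k\ge2$, a delay of order $N^{-1/(2k-2)}$ is both necessary and sufficient.

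## Appendix A: Proof of Corollary 1

Both families are closed under a change of time unit and satisfy the standing conditions of Section II. Differentiating $\log p$ twice shows that they satisfy Assumption 1. For the lognormal law, $h(s)\ge c/s$ on $[1,\infty)$ and $s_N=N^{o(1)}$. For the inverse Gaussian law, $h$ has a positive limit. In both cases $1/h_N=N^{o(1)}$, so it suffices to estimate $\Psi_N$.

Write $\Gamma(u,v)$ for the ratio in (7), and $Q$ for its denominator. Note that $\Gamma(u,1)\le C(1+\sqrt{NF(u)})$.

**Lognormal law.** As $x\to0$, $\log F(x)$ is asymptotic to a negative multiple of $(\log x)^2$. Hence, for each $\zeta\in(0,1/2)$, we have $F(2x)\le C_\zeta F(x)^{1-\zeta}$ on $(0,1]$.

For the lower bound, choose $u$ with $F(u)=N^{-1/3}$. If $v\le u$, then $\Gamma\ge1/F(2u)\ge N^{(1-\zeta)/3}/C_\zeta$. If $v>u$, then $\Gamma\ge N^{1/3}\sqrt{F(v)}/F(2v)\ge N^{1/3}/C_\zeta$. Since $\zeta$ is arbitrary, $\Psi_N\ge N^{1/3-o(1)}$.

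For the upper bound, if $F(u)\le N^{-1/3}$, then $\Gamma(u,1)\le CN^{1/3}$. Otherwise choose $v$ with $F(v)=1/N$, so that $v=N^{-o(1)}$. The numerator is at most $2$, and $Q\ge vp(u)\ge vF(u)\ge N^{-1/3-o(1)}$.

**Inverse Gaussian law.** For some $\beta>0$, we have $p(x)\asymp x^{-3/2}e^{-\beta/x}$ and $F(x)\asymp x^{1/2}e^{-\beta/x}$ on $(0,2]$. Write $u=\beta/(\alpha\log N)$ and $v=\beta/(\alpha'\log N)$. Then
$$e^{-\beta/(u+v)}=N^{-\alpha\alpha'/(\alpha+\alpha')}.$$

For the lower bound, take $\alpha=1/2$, so that $Q\le F(u+v)\le CN^{-\alpha'/(1+2\alpha')}$. If $\alpha'\ge1/2$, then $\Gamma\ge1/Q\ge cN^{1/4}$. If $\alpha'<1/2$, then, uniformly in $\alpha'$,
$$\Gamma\ge N^{1/4-\alpha'/2+\alpha'/(1+2\alpha')-o(1)}\ge N^{1/4-o(1)}.$$

For the upper bound, if $\alpha\ge1/2$, then $\Gamma(u,1)\le CN^{1/4}$. Otherwise take $\alpha'=1-\alpha$, so that the numerator is bounded and $v\asymp1/\log N$. Integrating $p$ over the last $(\log N)^{-2}$ time units of $[u,u+v]$ gives
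$$Q\ge c(\log N)^{-2}N^{-\alpha(1-\alpha)}\ge N^{-1/4-o(1)}.\qquad∎$$

## Appendix B: Proof of (11)

Put $\delta=d/8$.

**The first IPD.** We have $\phi(x)=x$ for $x\le u/2$. For larger $x$,
$$0\le\int_x^{\phi(x)}h=-\log(1-A(x))\le2\rho.$$
By (3), $0\le\phi(x)-x\le C\rho u^{1-k}\le C\theta_0d\le\delta$. The mean change is $\int A\bar F\le C\rho$.

**The second IPD.** If $\pi=0$, then $\psi_x$ is the identity. So let $x\in[u/2,u]$ and $y>v$. By (9), $|r|\le1/\bar F(1)$. For small $\theta_0$, the function $\ell=-\log(1-\pi r)$ therefore has the sign of $r$ and satisfies $|\ell|\le2\pi|r|$. The definition of $\psi_x$ reads
$$\int_y^{\psi_x(y)}h=\ell(y)-\ell(v).\tag{17}$$

*Case (I).* Put $\bar y=\min(y,1)$. The first expression for $r$ in (9) gives $|r(y)|\le C\bar y$. Since $\ell(0)=0$ and $\pi\le C\rho$, the right side of (17) has absolute value at most $C\theta_0\delta^{k-1}\bar y$.

Suppose $|\psi_x(y)-y|>\delta$. The range of integration then contains an interval of length $\delta$ with endpoint $y$. The upper half of this interval lies above $\max(y,\delta)/2$. By (3) and $k\ge2$, the left side of (17) has absolute value at least
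$$c\,\delta\max(\bar y,\delta)^{k-1}\ge c\,\delta^{k-1}\bar y.$$
This is a contradiction for small $\theta_0$.

*Case (II).* The second expression for $r$ in (9) gives $-Cu^k\le r(y)\le CR_y(u)$ and $|r(u)|\le Cu^k$. Also $R_y(u)\ge cu^k$ by (3). Hence
$$-C\pi u^k\le\int_y^{\psi_x(y)}h\le C\pi R_y(u).\tag{18}$$
Since $\psi_x(y)\ge u$ and $h\ge cu^{k-1}$ on $[u,\infty)$, the left inequality and (10) give $y-\psi_x(y)\le C\pi u\le\delta$.

For the other direction, cover $[y,y+u]$ by $\lceil u/\delta\rceil$ translates of $[y,y+\delta]$, each shifted by at most $u\le y$. The last line of (3) gives
$$R_y(u)\le C\frac u\delta R_y(\delta)\le C\frac u\delta\int_y^{y+\delta}h.$$
By (10), $\pi u/\delta\le C\theta_0$. For small $\theta_0$, the right inequality in (18) thus gives $\psi_x(y)\le y+\delta$.

**The mean change of the second IPD.** Under an increasing map, the mean absolute displacement equals the $L^1$ distance between the two survival functions. Therefore
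$$\mathbb E\big[|\psi_x(y)-y|\ \big|\ x\big]=\int_v^\infty\pi\,|r(y)-r(v)|\,\bar F(y)\,dy\le C\pi.$$
Averaging over $x$ and using (10) completes the proof. ∎
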